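# Optimal Wavelet Bases for Activations over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which orthonormal basis represents activation patterns over a given graph most economically, and we answer the question up to universal constants for every weighted graph. We first prove lower bounds that hold for all orthonormal bases and tight frames. We then construct a spanning tree wavelet basis that meets the bound for piecewise-constant signals at every cut size simultaneously. The optimal number of nonzero coefficients is the logarithm of the number of cuts of at most that size. Next we construct a random Haar basis that meets the bound for signals of bounded total variation at every accuracy simultaneously. This gives a randomized form of the Cohen–DeVore–Petrushev–Xu theorem on every graph, with no geometric assumption and no logarithmic loss. Both constructions run in polynomial time. We evaluate the results for trees, vertex transitive graphs, lattices and $\epsilon$-graphs.

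## 1 Introduction

Wavelet methods detect, denoise and compress a signal by concentrating its energy in a few coefficients. On an interval or a square, wavelets are known to do this as well as any orthonormal basis can. Sharpnack, Krishnamurthy and Singh [23] built Haar wavelets from spanning trees of an arbitrary graph, proved that they sparsify piecewise-constant activations, and proposed them for compression and denoising as well as detection. Their work raises a basic question. How well can any basis do on a given graph, and is there always a wavelet basis that does that well?

### 1.1 Contributions

We show that there is, for both exact and approximate representation. The lower bounds are in Section 2.

For exact representation, let $M(\rho)$ count the vertex sets with cut size at most $\rho$. We prove that

$$\min_{B}\ \max_{\mathrm{cut}(x)\le\rho}\|Bx\|_0\asymp\log M(\rho),$$

where $B$ ranges over orthonormal bases. One spanning tree wavelet basis attains this for all $\rho$ (Section 3).

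For approximate representation, let $b_k$ be the largest $b$ such that $k$ disjoint nonempty sets all satisfy $\sqrt{|S|}\ge b\,\partial S$, where $\partial S$ is the cut size of $S$. We prove that

$$\inf_{B}\ \sup_{\mathrm{TV}(x)\le\rho}\mathbb E\sum_i\min\{(Bx)_i^2,\sigma^2\}\asymp\sigma^2\max\{k:\rho b_k\ge\sigma k\},$$

where $B$ ranges over random orthonormal bases. One random Haar basis attains this for all $\rho$ and $\sigma$ (Section 4). In particular, a Sobolev inequality on a graph always improves to a weak-$\ell_1$ bound on Haar coefficients. Section 5 works out examples.

### 1.2 Problem Setup

Let $G=(V,E)$ be a known connected graph with $n\ge2$ vertices and positive rational edge weights $w_e$. Write $w(S,S')$ for the weight between disjoint sets, and $\partial S=w(S,V\setminus S)$. For $x\in\mathbb R^V$ put

$$\mathrm{cut}(x)=\sum_{uv\in E}w_{uv}\mathbf 1\{x_u\ne x_v\},\qquad \mathrm{TV}(x)=\sum_{uv\in E}w_{uv}|x_u-x_v|.$$

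For $\rho>0$, our signal classes are $\mathcal X_\rho=\{\mathrm{cut}(x)\le\rho\}$ and $\mathcal Y_\rho=\{\mathrm{TV}(x)\le\rho\}$.

A *transform* is a matrix $B$ with $n$ columns and $B^\top B=I$, so its rows form an orthonormal basis or a tight frame. When $B$ is random, the signal is fixed before $B$ is drawn. We measure exact representation by $\|Bx\|_0$ and approximate representation by the *ideal risk*

$$\mathcal R_\sigma(B,x)=\sum_i\min\{(Bx)_i^2,\sigma^2\}.$$

This equals the minimum over $k$ of $k\sigma^2$ plus the energy outside the $k$ largest coefficients. It also controls the risk of thresholding in Gaussian noise [9].

For disjoint nonempty sets $I,I'$, let $\psi_{I,I'}$ be the unit vector proportional to $\mathbf 1_I/|I|-\mathbf 1_{I'}/|I'|$. Given an ordering of $V$, call the $n-1$ positions between consecutive vertices *gaps*. Split $V$ recursively at gaps until only singletons remain, and record $\psi_{I,I'}$ at each split. With the constant vector, these wavelets form an orthonormal basis, which we call a *Haar basis*.

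Constants $c,C$, and those implicit in $\asymp$, are universal unless stated otherwise. Logarithms are natural unless a base is shown.

### 1.3 Related Work

On an unweighted graph, the basis of [23] gives a signal in $\mathcal X_\rho$ at most $\rho\lceil\log_2 d\rceil\lceil\log_2 n\rceil$ nonzero wavelet coefficients, where $d$ is the degree of the tree. A uniform spanning tree replaces $\rho$ by the effective resistance of the cut. Other Haar bases on graphs [4, 11] have guarantees in terms of a chosen hierarchy. Denoising on general graphs is studied in [10, 20], and we borrow the depth-first ordering of [20]. Cheon and Shader [5] showed that an orthogonal matrix with a full column has $\Omega(n\log n)$ nonzero entries. Our Lemma 2 is a counterpart for unions of supports.

The comparison of all orthonormal bases on a function class goes back to Kashin [16] and Donoho [8], whose hypercube argument gives our Theorem 3. Cohen, DeVore, Petrushev and Xu [7] proved that the Haar coefficients of a function of bounded variation in the plane lie in weak $\ell_1$; see [6] for higher dimensions. Related weak-type inequalities on metric spaces assume doubling and a Poincaré inequality [15]. A general graph has neither. Nor can we replace it by a tree with the same cuts, since that loses a factor $\Theta(\log n)$ in the worst case [14].

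We use several established tools: edge strengths [2], weight-balanced search trees [17], the greedy choice of centers in [18], and duality for producing random hierarchies, as in [21]. Appendix B also uses discrete forms of the Calderón–Zygmund decomposition and of Caccioppoli's inequality.

## 2 Universal Lower Bounds

Let $\lambda(u,v)$ be the least weight of a cut separating $u$ from $v$, with $\lambda(u,u)=\infty$. The relation $\lambda(u,v)>t$ is an equivalence. Let $\Gamma(t)$ be its number of classes, which is nondecreasing in $t$.

Contracting the edges heavier than $t$ in a Gomory–Hu tree [12] gives a tree on these classes. Each of its $\Gamma(t)-1$ edges defines a cut of $G$ of weight at most $t$. We call it the *cut tree at $t$*. Define

$$H(\rho)=\max\Big\{s\log\frac{e\,\Gamma(\rho/s)}{s}:\ s\in\mathbb Z,\ 1\le s\le\Gamma(\rho/s)\Big\}\ \ge 1.$$

Theorem 4 will show that $H(\rho)\asymp\log M(\rho)$.

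**Theorem 1.** *Every random transform satisfies $\sup_{x\in\mathcal X_\rho}\mathbb E\|Bx\|_0\ge H(\rho)/6$.*

Counting dimensions would give only the factor $s$ in $H$. The logarithm comes from orthogonality.

**Lemma 2.** *Let $v_1,\dots,v_P$ be pairwise orthogonal vectors, each with a nonzero entry in a set $Z$ of coordinates. Keep each independently with probability $p\in(0,1]$. The expected size $F(p)$ of the union of the kept supports satisfies*
$$F(p)+|Z|\ge pP\log(e/p).$$

*Proof.* If $m_r$ of the vectors are nonzero at coordinate $r$, then $F(p)=\sum_r(1-(1-p)^{m_r})$. Thus $F-pF'$ is the expected number of coordinates shared by at least two kept vectors.

Restrict the kept vectors to $Z$ and the shared coordinates. They remain nonzero and pairwise orthogonal, so $pP\le|Z|+F-pF'$. Equivalently, $-(F/p)'\ge P/p-|Z|/p^2$. Integrate from $p$ to $1$ and use $F(1)\ge P$. ∎

*Proof of Theorem 1.* Let $L$ be the supremum. For any subspace $W\subseteq\mathcal X_\rho$, the expected number of rows of $B$ not orthogonal to $W$ is at most $L$. Indeed, a Gaussian vector in $W$ almost surely has a nonzero coefficient on each such row.

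Fix $s\le\Gamma=\Gamma(\rho/s)$. The span of $\mathbf 1$ and the indicators of any $s$ cuts of the cut tree at $\rho/s$ is such a subspace. This tree has $P\ge\Gamma/2$ nodes $S_1,\dots,S_P$ of degree at most two. Each $\mathbf 1_{S_i}$ is a combination of $\mathbf 1$ and at most two cut indicators. So the supports of any $a$ of the vectors $v_i=B\mathbf 1_{S_i}$ have a union of expected size at most $(2a/s+1)L$.

The $v_i$ are pairwise orthogonal, and none is orthogonal to $B\mathbf 1$. Apply Lemma 2 with $Z=\mathrm{supp}(B\mathbf 1)$ and $p=s/(2P)$, and average over $B$. This gives $2L+L\ge\frac s2\log(e\Gamma/s)$. ∎

For total variation, recall that

$$b_k=\max_{S_1,\dots,S_k\text{ disjoint, nonempty}}\ \min_i\frac{\sqrt{|S_i|}}{\partial S_i}.$$

The sequence is nonincreasing, with $b_1=\infty$, and we set $b_{n+1}=0$. Let $k^*(t)=\max\{k:tb_k\ge k\}$.

**Theorem 3.** *Every random transform satisfies $\sup_{x\in\mathcal Y_\rho}\mathbb E\mathcal R_\sigma(B,x)\ge\sigma^2k^*(\rho/\sigma)/4$.*

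*Proof.* Rescale to $\sigma=1$ and let $k=k^*(\rho)$. Take sets attaining $b_k$, and put $x=\sum_i\pm\mathbf 1_{S_i}/\sqrt{|S_i|}$ with independent fair signs. Then $\mathrm{TV}(x)\le k/b_k\le\rho$.

Given $B$, each coefficient $\xi$ has variance $v\le1$ and fourth moment at most $3v^2$. Hence $\mathbb E\min(\xi^2,1)\ge\mathbb E(\xi^2-\xi^4/4)\ge v/4$. The variances sum to $k$. ∎

## 3 Thin Spanning Tree Wavelets

We change the construction of [23] in two ways. The tree is chosen according to edge connectivity instead of resistance. The splits are then biased so that weakly connected places are resolved first.

Consider a weighted graph in which every cut has weight at least $1$. Either of the following supplies a suitable tree in polynomial time.

- **(T1)** There is a random spanning tree containing each edge $e$ with probability at most $2w_e$. This is the Nash-Williams–Tutte packing theorem; see [22, Chapter 51].
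- **(T2)** There is a spanning tree, computable deterministically, with at most $C\,\partial S$ edges leaving every set $S$. This is the recent strong thin tree theorem [19], applied after clearing denominators.

For $i\in\mathbb Z$, let $\mathcal P_i$ be the partition of $V$ into maximal sets that induce subgraphs of minimum cut at least $2^i$, with singletons allowed. It is obtained by repeatedly splitting parts along cuts lighter than $2^i$. These partitions are nested, and they change for only polynomially many $i$. Let $i(e)$ be the largest $i$ for which $e$ lies inside a part of $\mathcal P_i$.

1. For each $i$ and $U\in\mathcal P_i$, apply (T2) to $G[U]$ with weights $w_e2^{-i(e)}$. Keep a subset of the resulting edges that forms a spanning tree once the parts of $\mathcal P_{i+1}$ are contracted. Together, the kept edges form a spanning tree $\mathcal T$ of $G$.
2. Label each edge $e=uv$ by $\ell_e=\min\{\lambda(u,v),2^{i(e)+3}\}$.
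3. Order $V$ by depth-first search on $\mathcal T$. Label each gap $g$ by the least label $\ell_g$ on the tree path between its two vertices, and give it mass $\Gamma(\ell_g)^{-2}$.
4. Form a Haar basis by splitting each interval at a median of the mass of its interior gaps.

**Theorem 4.** *This basis satisfies $\|Bx\|_0\le CH(\rho)$ for all $\rho>0$ and all $x\in\mathcal X_\rho$. With (T1) in place of (T2), the bound holds in expectation. Moreover, $H(\rho)\asymp\log M(\rho)$.*

The proof is in Appendix A. By Theorem 1, no transform is better by more than a constant factor, even one designed for a particular $\rho$. Only the deterministic assertion depends on [19].

## 4 Random Tree Basis

For total variation we need to group vertices so that a signal varies little within a typical group. The difficulty is to do this at all scales while paying for $\mathrm{TV}(x)$ only once.

### 4.1 Gathering Vertices

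Fix $K=2^{36}$, $s_j=K^j$ and $h_j=s_j^{-1/2}$. Let $J$ be the largest integer with $2s_J\le n$. An oscillation of height $h_j$ on $s_j$ vertices has unit energy, so at level $j$ we charge a pair of vertices

$$\phi_j(u,v)=\min\{1,|x_u-x_v|/h_j\}^{3/2}.$$

Since $\phi_j^{2/3}$ is a pseudometric, the charge between the ends of a chain of at most three steps is at most twice the sum of the charges of the steps.

Let $N(\beta)=\max\{k:b_k>\beta\}$. Let $m_-$ be the largest integer with $4^{m_-}\le1/\sum_ew_e$, and $m_+$ the smallest with $4^{m_+}\ge n/\min_ew_e$. Then $4^{m_-}\le b_n\le b_2\le4^{m_+}$.

**Proposition 5.** *One can sample in polynomial time maps $c_j:V\to V$ and grades $g_j:V\to\{m_-,\dots,m_++1\}$, for $1\le j\le J$, with the following properties. Every nonempty fiber of $c_j$ has at least $s_j/2$ vertices. For all $m_-\le m\le m_+$ and all $x$,*

$$\sum_j\frac{|\{u:g_j(u)>m\}|}{s_j}\le CN(4^m),\qquad \mathbb E\sum_j\frac1{s_j}\sum_{u:\,g_j(u)\le m}\phi_j(u,c_j(u))\le C4^m\,\mathrm{TV}(x).$$

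This is the main technical result, and Appendix B proves it.

### 4.2 The Basis

Draw maps and grades from Proposition 5, and proceed as follows.

1. Let $\mathcal A_0$ be the partition into singletons and $\mathcal A_{J+1}=\{V\}$. For $1\le j\le J$, form $\mathcal A_j$ by dividing the fibers of $c_j$ into blocks of size between $s_j/2$ and $s_j$.
2. Independently choose a uniform vertex $z(A)$ in each block. The parent $A^+$ of $A\in\mathcal A_j$ is the block of $\mathcal A_{j+1}$ containing $z(A)$. Order the singletons by depth-first search on this tree. Those descending from $A$ form an interval $Q_A$, possibly empty.
3. For $A\in\mathcal A_j$ with $j<J$, set $g(A)=\max\{g_{j+1}(z(A)),g_{j+1}(z(A^+))\}$. For $j=J$, set $g(A)=m_++1$. The grade of a gap is the largest $g(A)$ for which it bounds $Q_A$. The grade of an interval is the largest grade of its interior gaps.
4. Starting from $V$, split each interval $I$ with $|I|\ge2$ as follows. Its gaps of largest grade cut it into segments. Let $I_0$ be the segment containing the vertex in position $\lceil|I|/2\rceil$, and let $I_-,I_+$ be the parts of $I$ to its left and right. Record $\psi_{I_-,I_0\cup I_+}$ and $\psi_{I_0,I_+}$, omitting any with an empty side. Give them the grade of $I$, and recurse on the three parts.

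**Lemma 6.** *For every interval $Q$ and grade $l$, the wavelets of grade $l$ satisfy $\sum_\psi|\langle\mathbf 1_Q,\psi\rangle|^{1/2}\le C|Q|^{1/4}$.*

The proof is in Appendix B.4.

**Theorem 7.** *For all $x\in\mathbb R^V$, $\sigma>0$ and $1\le k\le n$, this basis satisfies*

$$\mathbb E\mathcal R_\sigma(B,x)\le C\big(k\sigma^2+\sigma\,b_{k+1}\mathrm{TV}(x)\big).$$

*In particular, $\sup_{x\in\mathcal Y_\rho}\mathbb E\mathcal R_\sigma(B,x)\le C\sigma^2k^*(\rho/\sigma)$, matching Theorem 3.*

*Proof.* The second claim follows from the first with $k=k^*(\rho/\sigma)$. For the first, we may assume $\sigma=1$ and $k<n$. Let $m$ be least with $4^m\ge b_{k+1}$, so that $N(4^m)\le k$ and $4^m<4b_{k+1}$.

*Expansion along the tree.* For $A\in\mathcal A_j$ with $j\le J$, put $\delta_A=x_{z(A)}-x_{z(A^+)}$ and $t_A=|\delta_A|/h_j$. Telescoping gives

$$x=x_{z(V)}\mathbf 1+\sum_A\delta_A\mathbf 1_{Q_A}.$$

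Condition on the maps and grades. The set $Q_A$ depends on the choices $z$ below level $j$, while $(t_A,g(A))$ depends on those at levels $j$ and $j+1$. They are therefore independent. Also $\mathbb E|Q_A|=|A|\le s_j$ by induction, because a block $A'\in\mathcal A_{j-1}$ has parent $A$ with probability $|A'\cap A|/|A'|$.

For $j<J$ and any $F\ge0$ on $V$, uniformity of the choices gives

$$\mathbb E\sum_{A\in\mathcal A_j}\big[F(z(A))+F(z(A^+))\big]\le\frac4{s_j}\sum_uF(u).$$

The vertices $z(A)$ and $z(A^+)$ have the same image under $c_{j+1}$, and $\phi_j\le\phi_{j+1}$. Take first $F=\mathbf 1\{g_{j+1}>m\}$, and then $F(u)=\phi_{j+1}(u,c_{j+1}(u))\mathbf 1\{g_{j+1}(u)\le l\}$. Since $|\mathcal A_J|<4K$, Proposition 5 yields, unconditionally,

$$\mathbb E|\{A:g(A)>m\}|\le Ck,\qquad \mathbb E\sum_{g(A)\le l}\min(1,t_A)^{3/2}\le C4^l\,\mathrm{TV}(x)\quad(l\le m).\tag{1}$$

*Splitting the risk.* Each wavelet splits at its own gap, which has the same grade. So there are at most $2|\{A:g(A)>m\}|$ wavelets of grade above $m$. A wavelet of grade below $g(A)$ is orthogonal to $\mathbf 1_{Q_A}$.

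Let $x'$ be the sum of the terms $\delta_A\mathbf 1_{Q_A}$ with $g(A)\le m$ and $t_A\le1$. Using $\min\{1,(a+b)^2\}\le2a^2+2|b|^{1/2}$ and Lemma 6,

$$\mathcal R_1(B,x)\le1+2|\{A:g(A)>m\}|+2\|x'\|^2+C\sum_{l\le m}\ \sum_{g(A)\le l,\ t_A>1}|\delta_A|^{1/2}|Q_A|^{1/4}.\tag{2}$$

*Small terms.* Suppose $t_j\in[0,1]$ and $\Lambda^2=\sum_jh_j^2t_j^{3/2}$. Then $h_jt_j\le\min\{h_j,\Lambda^{4/3}h_j^{-1/3}\}$, so $\sum_jh_jt_j\le C\Lambda$. Each vertex lies in one $Q_A$ per level. Applying this inequality at every vertex gives

$$\|x'\|^2\le C\sum_j\ \sum_{A\in\mathcal A_j:\ g(A)\le m,\ t_A\le1}\frac{|Q_A|}{s_j}\,t_A^{3/2}.$$

By independence and (1), the expectation is at most $C4^m\mathrm{TV}(x)$.

*Large terms.* By independence and Jensen's inequality, in expectation we may replace $|\delta_A|^{1/2}|Q_A|^{1/4}$ by its upper bound $t_A^{1/2}$. For $t>1$,

$$t^{1/2}\le\sqrt2\sum_{i\ge0}2^{i/2}\min(1,2^{-i}t)^{3/2}.$$

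Apply (1) to the signals $2^{-i}x$. The last sum in (2) then has expectation at most $C\sum_{l\le m}\sum_{i\ge0}2^{-i/2}4^l\,\mathrm{TV}(x)\le C4^m\mathrm{TV}(x)$. ∎

### 4.3 Coefficient Decay and Detection

We have $b_2=\max_{0<|S|\le n/2}\sqrt{|S|}/\partial S$. Integrating over the level sets on either side of a median gives the Sobolev inequality $\|x-\bar x\mathbf 1\|\le b_2\mathrm{TV}(x)$, where $\bar x$ is the mean. This bounds the wavelet coefficients in $\ell_2$. Up to a universal factor, the same constant bounds them in weak $\ell_1$.

**Corollary 8.** *The expected number of wavelets with $|\langle x,\psi\rangle|>\sigma$ is at most $Cb_2\mathrm{TV}(x)/\sigma$.*

*Proof.* If $\sigma\ge b_2\mathrm{TV}(x)$, there are none. Otherwise take $k=1$ in Theorem 7. ∎

Now observe $y\sim N(x,\sigma^2I)$. As in [23], reject $H_0:x=0$ when $\|By\|_\infty>\tau$, where we take $\tau=\sigma\sqrt{2\log(2n/\alpha)}$.

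**Corollary 9.** *This test has size at most $\alpha$. Its power against $x=\mu\mathbf 1_S/\sqrt{|S|}$ is at least $1-2\alpha$ whenever*

$$\mu\ge\frac{C\tau}{\alpha}\Big(1+\frac{b_2\,\partial S}{\sqrt{|S|}}\Big).$$

*Proof.* With probability at least $1-\alpha$, all noise coefficients are at most $\tau$ in absolute value. On that event the test accepts if $x=0$ and rejects if $\|Bx\|_\infty>2\tau$. If instead $\|Bx\|_\infty\le2\tau$, then $\mathcal R_{2\tau}(B,x)=\mu^2$. By Theorem 7 with $k=1$ and Markov's inequality, this has probability at most $\alpha$. ∎

## 5 Specific Graph Models

### 5.1 Trees and Vertex Transitive Graphs

A connected simple vertex transitive graph of degree $d$ is $d$-edge-connected. So $\Gamma(t)=1$ for $t<d$ and $\Gamma(t)=n$ otherwise. The same holds for any unweighted tree with $d$ replaced by $1$.

**Corollary 10.** *On these graphs, for $d\le\rho\le nd$, the optimal sparsity on $\mathcal X_\rho$ is of order $(\rho/d)\log(end/\rho)$.*

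Thus the factor involving the degree of the tree in [23] is unnecessary. On trees, no basis can remove the factor $\log n$ when $\rho\le n^{1-c}$.

### 5.2 Lattices and $\epsilon$-Graphs

In this subsection constants may depend on the dimension $D\ge2$ and on the density bounds. On the cubic lattice, $\partial S\ge c|S|^{1-1/D}$ for $|S|\le n/2$ [3], so $b_2\le C$. Singletons give $b_n\ge c$. For a square of side $\ell$ in the planar lattice, Corollary 9 requires $\mu/\sigma$ of order $\sqrt{\log n}$. The guarantee in [23] requires $\sqrt\ell\,\log n$.

**Corollary 11.** *Let $G$ be a cubic lattice and put $d=1$. Alternatively, let $G$ be the $\epsilon$-graph on $n$ independent points with a density bounded above and below on $[0,1]^D$, where $\epsilon\le1$ and $d=n\epsilon^D\ge C\log n$. With probability tending to one, the optimal ideal risk on $\mathcal Y_\rho$ is of order*
$$\min\{n\sigma^2,\ \sigma^2+\sigma\rho/d\},$$
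*and the optimal sparsity on $\mathcal X_\rho$ is of order $(\rho/d)\log(end/\rho)$ for $Cd\le\rho\le nd$.*

Appendix C gives the proof. Neither basis uses the coordinates of the points.

### 5.3 Ladders

Effective resistance can be far from the optimal sparsity. Take a ladder, in the spirit of [1], with $L=n/2$ rungs of weight $1$ and rail edges of weight $L$. Any cut that splits a rail weighs more than $L$. Hence $M(L)=4$, and Theorem 4 gives $O(1)$ coefficients on $\mathcal X_L$. The cut between the rails belongs to this class. Diagonalizing the Laplacian shows that its total resistance is

$$\sum_{j=0}^{L-1}\frac{1}{1+L(1-\cos(\pi j/L))}\ge c\sqrt n.$$

## 6 Discussion

On every graph, Haar bases are optimal up to universal constants for both piecewise-constant and bounded-variation activations. The number of small cuts governs exact representation, and the numbers $b_k$ govern approximate representation.

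The two optimal bases are different, and we do not know whether one basis can serve both purposes. The second is random, and its tree need not be a subgraph of $G$. Whether a deterministic basis satisfies Theorem 7 remains open. Its constants are also very large and its sampler uses the ellipsoid method, so a practical construction would be valuable.

## A Proof of Theorem 4

We write the proof for (T2). With (T1), the bounds on sums over tree edges and gaps hold in expectation. We use them only linearly, so the same proof applies.

**The tree.** Step 1 requires every cut of $U\in\mathcal P_i$ to have new weight at least $1$. Given a cut, take the largest $l\ge i$ such that it splits some part $U'\subseteq U$ of $\mathcal P_l$. The crossing edges inside $U'$ have $i(e)=l$ and original weight at least $2^l$ in total, as required.

Apply (T2) to the sets on which $x$ takes each of its values, and sum. Multiply by $2^i$ and sum over $i$ and $U$. An edge $e$ across which $x$ changes is charged at most $Cw_e\sum_{i\le i(e)}2^{i-i(e)}$. Therefore

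$$\sum_{e=uv\in\mathcal T:\ x_u\ne x_v}2^{i(e)}\le C\,\mathrm{cut}(x).\tag{3}$$

**The labels.** We claim that at most $C\Gamma(t)$ tree edges have $\ell_e\le t$.

The edges between parts of $\mathcal P_i$ weigh at most $2^i(|\mathcal P_i|-1)$. So at least half the parts have boundary at most $2^{i+2}$. Vertices in different such parts are separated by a cut of that weight, whence $|\mathcal P_i|\le2\Gamma(2^{i+2})$. Exactly $|\mathcal P_i|-1$ tree edges have $i(e)<i$. Taking the largest $i$ with $2^{i+2}\le t$, at most $2\Gamma(t)$ tree edges have $2^{i(e)+3}\le t$.

Any other tree edge with $\ell_e\le t$ has $2^{i(e)}>t/8$ and crosses a cut of the cut tree at $t$. By (3), each of these cuts contains at most $C$ such edges. This proves the claim.

Each tree edge lies on the paths of at most two gaps, so at most $C\Gamma(t)$ gaps have label at most $t$. Choosing $t$ to be the largest edge label with $\Gamma(t)\le y$, at most $Cy$ gaps have $\Gamma(\ell_g)\le y$. Summing over dyadic $y$, the gaps of mass at most $\theta$ have total mass at most $C\sqrt\theta$.

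If $x\in\mathcal X_\rho$ jumps at a gap, it changes across an edge $uv$ of the corresponding path, and $\lambda(u,v)\le\rho$. With (3), the jumps therefore satisfy

$$\ell_g\le\rho,\qquad\sum_{\text{jumps }g}\ell_g\le C\rho.\tag{4}$$

**Sparsity.** Call an interval of the recursion *active* if $x$ is not constant on it. Only active intervals have nonzero coefficients. The mass of an interval is that of its interior gaps, and it at least halves at each split. Write $H=H(\rho)$ and $q=2H$.

Intervals with mass in $(\theta/2,\theta]$ are disjoint and contain only gaps of mass at most $\theta$. There are thus at most $C/\sqrt\theta$ of them. Summing over dyadic $\theta$, at most $Cq$ intervals have mass above $q^{-2}$.

A jump with label $\ell$ lies in one of the remaining intervals only if $\Gamma(\ell)\ge q$. It then lies in at most $1+2\log_2(\Gamma(\ell)/q)$ of them. Put $s=\lfloor\rho/\ell\rfloor\ge\rho/(2\ell)$. For every $s'\le s$ we have $\Gamma(\rho/s')\ge\Gamma(\ell)\ge2H$. If $s>H$, then $s'=\lfloor H\rfloor+1$ would be admissible in the definition of $H$ and would give $H\ge s'$, which is false. So $s\le H$, and

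$$\log\frac{e\Gamma(\ell)}{q}\le\log\frac{e\Gamma(\rho/s)}{s}\le\frac Hs\le\frac{2H\ell}{\rho}.$$

Summing over jumps with (4) shows that at most $CH$ intervals are active.

**Counting cuts.** By Markov's inequality, some outcome of the construction gives at least half of the $M(\rho)$ indicators at most $2CH$ active intervals. Traverse the recursion, recording "active", "zero" or "one", and descend only into active intervals. This encodes each such indicator by at most $4CH+1$ symbols. Hence $\log M(\rho)\le C'H$.

Conversely, let $s\le\Gamma=\Gamma(\rho/s)$. Any two-coloring of the cut tree at $\rho/s$ that changes on at most $s$ edges gives a set of boundary at most $\rho$. Thus

$$M(\rho)\ge2\sum_{l\le s}\binom{\Gamma-1}{l}\ge\max\{2^s,(\Gamma/s)^s\},$$

and $\log M(\rho)\ge H/3$. ∎

## B Proofs for Section 4

A *gathering at level $j$* is a map $c_j:D_j\to V$, with $D_j\subseteq V$, whose nonempty fibers have at least $s_j$ vertices. We summarize each signal by a point in a convex cone and find good gatherings for every point of that cone. Duality then gives one distribution that is good for all signals.

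### B.1 Profiles

Let $\mathrm{TV}_U$ denote total variation over the edges with at least one end in $U$. For a function $a$ on $V$, write $a(U)=\sum_{v\in U}a(v)$.

A *profile* consists of functions $a_j\ge0$ on $V$ and symmetric functions $\Delta_j\ge0$ on $V\times V$ that vanish on the diagonal, for $0\le j\le J$. They must satisfy three conditions.

- **(P1)** $\Delta_j(u,v)\le2\Delta_j(u,z)+2\Delta_j(z,v)$.
- **(P2)** $\Delta_j(u,v)\le K^{3/4}\Delta_{j-1}(u,v)+s_j(a_j(u)+a_j(v))$ for $j\ge1$.
- **(P3)** For all $u\in V$, $U\subseteq V$ and integers $1\le t\le6K(1+\sum_ew_e)$, the function $f=\Delta_j(u,\cdot)$ satisfies
$$h_j\mathrm{TV}_U(f)\le t\,a_j(U)+t^{-2}Z,\qquad Z=\sum_{v\in U}f(v)\big(h_jw(v,V\setminus U)+h_j^2\big).$$

Put $\|a\|=\sum_ja_j(V)$.

**Lemma 12.** *Every signal $x$ has a profile with $\|a\|\le C\,\mathrm{TV}(x)$ and $\phi_j(u,v)\le\Delta_j(u,v)+s_ja_j(u)$.*

*Proof.* Let $\nu(v)=\sum_{v'}w_{vv'}|x_v-x_{v'}|$, so that $\nu(V)=2\mathrm{TV}(x)$. We remove the places where $\nu$ concentrates, one scale at a time. Start with $\Omega_{-1}=\emptyset$. For every $k\ge0$, let $W_k$ maximize

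$$\nu(W\setminus\Omega_{k-1})-h_k\partial W-h_k^2|W|.$$

Put $\Omega_k=\Omega_{k-1}\cup W_k$ and $L_k=\Omega_k\setminus\Omega_{k-1}$.

Comparing $W_k$ with $\emptyset$ gives $h_k\partial W_k+h_k^2|W_k|\le\nu(L_k)$. Since the $h_k$ decrease geometrically,

$$\sum_j\big(h_j\partial\Omega_j+h_j^2|\Omega_j|\big)\le\sum_j\sum_{k\le j}\frac{h_j}{h_k}\nu(L_k)\le2\nu(V).\tag{5}$$

Comparing $W_k$ with $W_k\cup W$ gives $\nu(W\setminus\Omega_k)\le h_k\partial W+h_k^2|W|$ for every $W$. Integrating over level sets, every $F\ge0$ satisfies

$$\sum_{v\notin\Omega_k}\nu(v)F(v)\le h_k\mathrm{TV}(F)+h_k^2\|F\|_1.\tag{6}$$

In particular, every vertex with $\nu(v)>0$ lies in some $L_k$.

Define a pseudometric $d_j$ by $d_j(u,v)=\min\{1,|x_u-x_v|/h_j\}$ when neither vertex is in $\Omega_j$. Let it be $1$ when exactly one is, and $0$ when both are. Set

$$\Delta_j=d_j^{3/2},\qquad e_j(v)=h_j\sum_{v'}w_{vv'}\Delta_j(v,v'),\qquad \nu_j=\sum_{i\ge0}2^{-i}\nu\mathbf 1_{L_{j+1+i}},$$

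$$a_j=h_j^2\mathbf 1_{\Omega_j}+3e_j+7\nu_j.$$

Property (P1) follows from the triangle inequality. Property (P2) and the bound on $\phi_j$ follow from $s_ja_j\ge\mathbf 1_{\Omega_j}$ and $\Omega_{j-1}\subseteq\Omega_j$. The bound on $\|a\|$ follows from (5), from $\sum_j\nu_j(V)\le2\nu(V)$, and from $\sum_jh_j\min(1,y/h_j)^{3/2}\le Cy$ for $y\ge0$.

It remains to prove (P3). Write $X=h_j\mathrm{TV}_U(f)$. Consider an edge $vv'$ with $v\in U$, and let $\gamma=d_j(v,v')$. If the edge meets $\Omega_j$, then $\gamma\in\{0,1\}$ and $|f(v)-f(v')|\le\gamma^{3/2}$. Otherwise $h_j\gamma\le|x_v-x_{v'}|$, and the mean value theorem gives $|f(v)-f(v')|\le\frac32(f(v)^{1/3}\gamma+\gamma^{3/2})$. Hence

$$X\le\tfrac32e_j(U)+\tfrac32\sum_{v\in U\setminus\Omega_j}\nu(v)f(v)^{1/3}.$$

On $L_{j+1+i}$, use $f^{1/3}\le y+f/y^2$ with $y=3t2^{-i}$. By (6) with $k=j+i$ and $F=f\mathbf 1_U$,

$$\sum_{v\in U\cap L_{j+1+i}}\nu(v)f(v)\le K^{-i/2}(X+Z).$$

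Since $\sum_i4^iK^{-i/2}\le2$, we obtain

$$X\le\tfrac32e_j(U)+\tfrac92t\,\nu_j(U)+\frac{X+Z}{3t^2}.$$

Moving the term in $X$ to the left proves (P3). ∎

### B.2 From a Profile to Gatherings

**Lemma 13.** *For every profile there are gatherings $c_1,\dots,c_J$ with*

$$\sum_j\frac{|V\setminus D_j|}{s_j}\le60N(1)\tag{7}$$

*and, for a universal constant $C_0$,*
$$\mathrm{cost}(c,\Delta):=\sum_j\frac1{s_j}\sum_{u\in D_j}\Delta_j(u,c_j(u))\le C_0\|a\|.$$

*Proof.* Let $c_0$ be the identity on $D_0=V$. Let $T_j$ be the level-$j$ term of the cost, so $T_0=0$. Given $c_{j-1}$, abbreviate $s=s_j$, $h=h_j$ and $\Delta=\Delta_j$.

*Radii.* Let $r(u)$ be the $2s$-th smallest of the numbers $\Delta(u,v)$, $v\in V$. For $u\in D_{j-1}$, let $\bar\Delta(u)$ be the average of $\Delta(u,\cdot)$ over the fiber of $c_{j-1}$ containing $u$. By (P2) and (P1),

$$\frac1s\sum_{u\in D_{j-1}}\bar\Delta(u)\le4K^{-1/4}T_{j-1}+2a_j(V).\tag{8}$$

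Call $u\in D_{j-1}$ *isolated* if $r(u)>16\bar\Delta(u)$, and then let $O_u=\{v:\Delta(u,v)<r(u)/4\}$.

Repeatedly choose a remaining isolated vertex $u$ of largest radius as a *leader*. Remove its *followers*, the remaining isolated vertices $u'$ for which $O_{u'}$ meets $O_u$, including $u$ itself. A follower has $\Delta(u,u')<r(u)$ by (P1), so each leader has fewer than $2s$ followers. The sets $O_u$ of the leaders are disjoint.

*Leaders.* Fix a leader $u$. Put $R=r(u)/4$, $f=\Delta(u,\cdot)$ and $U_y=\{f<y\}$. For $y\in[R/2,R]$, Markov's inequality on the fiber of $u$ and the definition of $r(u)$ give

$$s/(2K)\le|U_y|<2s.$$

If one of these sets has $\partial U_y\le\sqrt s/K$, place that set in a family $\mathcal F_j$ and discard the followers of $u$.

Otherwise $p(y)=Kh\,\partial U_y>1$ throughout this range. Let $Y(y)=\int_{R/2}^yp$. Some $y\in[3R/4,R]$ satisfies $Y(y)\ge Rp(y)^{1/3}/4$. If not, then $-(Y^{-2})'>128/R^3$ almost everywhere on that interval. This gives $Y(3R/4)^{-2}>32/R^2$, contradicting $Y(3R/4)\ge R/4$.

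For this $y$, put $q=p(y)^{1/3}$. Apply (P3) with $U=U_y$ and $t=\lceil5q\sqrt K\rceil$, which is in the allowed range because $q^3\le K\sum_ew_e$. The left side is at least $Y(y)/K\ge Rq/(4K)$. Also $Z\le R(q^3/K+2)\le3Rq^3$, so $Z/t^2\le Rq/(8K)$. Since $t\le6q\sqrt K$,

$$R\le48K^{3/2}a_j(O_u).\tag{9}$$

Let $D'$ consist of the vertices of $D_{j-1}$ that were not discarded. Apply (8) to those that are not isolated and (9) to the leaders of the rest. This gives

$$\frac1s\sum_{u\in D'}r(u)\le64K^{-1/4}T_{j-1}+Ca_j(V).\tag{10}$$

*Gathering.* Scan all of $V$ in order of increasing $r$. Make $u$ a center unless an earlier center $z$ has $\Delta(u,z)\le4r(u)$. By (P1), the balls $\{v:\Delta(z,v)\le r(z)\}$ of the centers are disjoint. Assign each ball to its center, and each other vertex $u$ to a center within $4r(u)$.

A vertex $v$ in the ball of $z$ satisfies $r(z)\le4r(v)$. Otherwise a center $z'$ earlier than $z$ has $\Delta(v,z')\le4r(v)<r(z)$, so that $\Delta(z,z')<4r(z)$, which is impossible. Thus every vertex $v$ is within $4r(v)$ of its center, and every center receives at least $2s$ vertices.

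Restrict the assignment to $D'$, and drop the fibers left with fewer than $s$ vertices. This defines $c_j$. By (10) and $K^{1/4}=512$, we have $T_j\le T_{j-1}/2+Ca_j(V)$. Summing over $j$ proves the cost bound.

*Counting the omitted vertices.* Let $n_j=|\mathcal F_j|$. Before restriction, each dropped fiber had more vertices outside $D'$ than inside. So

$$|V\setminus D_j|\le2|V\setminus D'|\le2|V\setminus D_{j-1}|+4s_jn_j.$$

The left side of (7) is therefore at most $5\sum_jn_j$. It remains to show that $\sum_jn_j\le12N(1)$. The sets within each $\mathcal F_j$ are disjoint, but sets from different levels may overlap.

Keep only the levels in a residue class modulo $3$ that carries at least a third of $\sum_jn_j$. Among these levels, call $j$ *good* if $\sum_{i<j}n_i\sqrt{s_i}\le n_j\sqrt{s_j}$. The other levels carry at most $\sum_in_i\sum_{j>i}\sqrt{s_i/s_j}\le\frac12\sum_in_i$.

For a good level $j$, let $W$ be the union of the sets at lower kept levels. Then

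$$|W|\le2K^{-3/2}n_js_j,\qquad \sum_{S\in\mathcal F_j}\partial(S\setminus W)\le\sum_{S\in\mathcal F_j}\partial S+\partial W\le\frac{2n_j\sqrt{s_j}}K.$$

So at most $n_j/4$ of the sets have $|S\cap W|>s_j/(4K)$, and at most $n_j/4$ have $\partial(S\setminus W)>8\sqrt{s_j}/K$. Each of the others satisfies

$$\frac{\sqrt{|S\setminus W|}}{\partial(S\setminus W)}\ge\frac{\sqrt K}{16}>1.$$

These trimmed sets are disjoint across all good levels. They number at least a twelfth of the original total, which proves (7). ∎

### B.3 Proof of Proposition 5

**Duality.** After expanding the absolute values in (P3) over all choices of signs, profiles are defined by finitely many homogeneous linear inequalities. Add the inequality

$$\mathrm{cost}(c,\Delta)\ge C_0\|a\|+1\tag{11}$$

for every sequence $c$ of gatherings satisfying (7). By Lemma 13, the system is infeasible. Farkas' lemma gives multipliers on the inequalities (11), which we normalize to sum to one. They form a distribution with $\mathbb E\,\mathrm{cost}(c,\Delta)\le C_0\|a\|$ for every profile.

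This distribution can be found in polynomial time. Given a rational candidate $(\Delta,a)$, check nonnegativity, (P1) and (P2), and then run the construction of Lemma 13. The required $y$ can be found among the values of $f$ and the endpoint $R$. The construction uses at most one instance of (P3) per leader. Either one of these fails, or the output violates (11).

We thus have a polynomial-time separation oracle whose inequalities have polynomial encoding length. The ellipsoid method produces an infeasible subsystem of polynomial size [13, Chapter 6], and we apply Farkas' lemma to that subsystem.

Now carry this out with weights $4^mw$, for each $m_-\le m\le m_+$. With Lemma 12, we obtain random gatherings $c_j^m:D_j^m\to V$ such that, for every $x$,

$$\sum_j\frac{|V\setminus D^m_j|}{s_j}\le60N(4^m),\qquad\mathbb E\,\Phi_m\le C4^m\mathrm{TV}(x),$$

where $\Phi_m=\sum_js_j^{-1}\sum_{u\in D_j^m}\phi_j(u,c_j^m(u))$. For $m=m_++1$, take constant maps defined on all of $V$.

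**Combining the grades.** Let $g_j(u)$ be the least $m$ with $u\in D_j^m$. This gives the first inequality of the proposition.

Define $c_j$ in order of increasing grade. For each fiber $A$ of $c_j^m$, let $A^\circ$ be its set of vertices of grade exactly $m$.

- If $|A^\circ|\ge|A|/2$, put $c_j=c_j^m$ on $A^\circ$.
- Otherwise choose an injection $\iota:A^\circ\to A\setminus A^\circ$ and put $c_j(u)=c_j(\iota u)$, which is already defined.

Every value of $c_j$ first appears on at least $s_j/2$ vertices, as required.

Let $\Psi_m=\sum_js_j^{-1}\sum_{g_j(u)\le m}\phi_j(u,c_j(u))$. In the second case, bound $\phi_j(u,c_j(u))$ along the chain $u,\ c_j^m(u),\ \iota u,\ c_j(\iota u)$. Injectivity gives $\Psi_m\le3\Psi_{m-1}+2\Phi_m$. Hence

$$\mathbb E\Psi_m\le C\sum_{l\le m}3^{m-l}4^l\,\mathrm{TV}(x)\le C4^m\mathrm{TV}(x).$$

This is the second inequality. ∎

### B.4 Proof of Lemma 6

An interval contributes only if one of the two gaps bounding $Q$ is interior to it. We treat the right gap; the left is symmetric.

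The intervals of grade $l$ containing this gap form a chain $I_1\supset\dots\supset I_T$. A middle segment contains no gap of grade $l$. So each $I_{i+1}$ is the left or right part of $I_i$, and $|I_{i+1}|\le|I_i|/2$.

Each interval carries at most two wavelets, with coefficients at most $\min\{\sqrt{|Q|},\sqrt{|I_i|}\}$ in absolute value. The index $T$ and the indices with $|I_i|\le2|Q|$ therefore contribute at most $C|Q|^{1/4}$.

Consider any other index $i$, and write $L=|I_{i+1}|$. The wavelets of $I_i$ are constant on $I_{i+1}$, with absolute value at most $L^{-1/2}$. If $Q\cap I_i\subseteq I_{i+1}$, their coefficients are at most $\min\{\sqrt L,|Q|/\sqrt L\}$. The square roots of these bounds sum to at most $C|Q|^{1/4}$.

If $Q\cap I_i\not\subseteq I_{i+1}$, then $I_{i+1}$ is the right part, and $Q$ contains the first vertex of every later interval in the chain. A second occurrence, at $i'>i$, would force $Q$ to contain the left and middle parts of $I_{i'}$, giving $|I_{i'}|\le2|Q|$. So this case adds at most one index. ∎

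## C Proof of Corollary 11

It suffices to show that $b_2\le C/d$ and that all degrees are at most $Cd$. Then $b_k\asymp1/d$ for $2\le k\le n$. Also $\Gamma(t)=1$ for $t<cd$ and $\Gamma(t)=n$ for $t\ge Cd$. Theorems 1, 3, 4 and 7 give both claims. Section 5.2 covers the lattice.

For the $\epsilon$-graph, divide the cube into equal boxes of side comparable to $\epsilon$, small enough that points in the same or adjacent boxes are joined. By Chernoff's inequality, with probability tending to one every box holds between $cd$ and $Cd$ points. This bounds the degrees.

Let $\tilde x$ replace $x$ by its mean on each box. Each box is a clique, so $\|x-\tilde x\|\le\|x-\tilde x\|_1\le C\,\mathrm{TV}(x)/d$. Adjacent boxes are completely joined, so the box means have total variation at most $C\,\mathrm{TV}(x)/d^2$ on the lattice of boxes. By the Sobolev inequality on that lattice, $\tilde x$ is within distance $Cd^{-3/2}\mathrm{TV}(x)$ of a constant vector.

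Hence $\|x-\bar x\mathbf 1\|\le C\,\mathrm{TV}(x)/d$. Taking $x=\mathbf 1_S$ with $|S|\le n/2$ gives $b_2\le C/d$. ∎
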